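# ℓ₁-regularized linear regression: A model-free oracle inequality for cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ℓ₁-constrained least squares when the radius is chosen from a finite grid by $K$-fold cross-validation and the estimator is refitted on all $n$ observations. We assume that the response and each covariate are subexponential, and that the noise is nondegenerate (a conditional variance bounded away from zero suffices). No linear model, sparsity or eigenvalue condition is assumed. With high probability, the excess risk is at most $(1+\varepsilon)K/(K-1)$ times the excess risk actually attained at the best radius in the grid, plus a polylogarithmic multiple of $K(1+b^2)/n$, where $b\le\sqrt n$ is the largest radius. The same holds for the penalized estimator restricted to such a ball, provided the selected penalty is multiplied by $\sqrt{1-1/K}$ before refitting. For fixed $K$, cross-validation can lose a factor of order $\log d$ without this correction, and a power of $n$ without the noise condition.

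## 1 Introduction

Let $(X,Y)$ be a random vector in $\mathbb R^d\times\mathbb R$, and let $(X_i,Y_i)_{i=1}^n$ be independent copies of it. Write $f_\beta=\langle\beta,X\rangle$ and $\ell_\beta=(f_\beta-Y)^2$, and let $P$ and $P_n$ denote the true and empirical means. The lasso [21] minimizes $P_n\ell_\beta$ under an $\ell_1$ constraint or with an $\ell_1$ penalty. We treat the two forms together: for $t=(b,\theta)\in[0,\infty)^2$, let

$$\hat\beta_n(t)\in\operatorname*{argmin}_{\|\beta\|_1\le b}\Big(P_n\ell_\beta+\frac{2\theta}{\sqrt n}\|\beta\|_1\Big).\tag{1.1}$$

The constrained estimator is the case $\theta=0$.

Greenshtein and Ritov [11] proposed judging this estimator by its predictions alone, without supposing that any linear model is true. In that setting, Bartlett, Mendelson and Neeman [2] showed that, for subexponential covariates, its risk is within $b/\sqrt n+b^2/n$ of the best risk in the ball, up to logarithmic factors. They also stressed that knowing which radii are safe does not tell us which is best, and they set the goal of doing almost as well as the empirical minimizer at the best radius.

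Their oracle inequality reaches this goal for *upper bounds*. For bounded data, a suitably penalized estimator has risk at most $\inf_\beta\big(P\ell_\beta+\lambda_n(1+\|\beta\|_1)\big)$, with $\lambda_n$ of order $n^{-1/2}$ up to logarithms. But the excess risk actually attained at the best radius can be smaller than this bound allows by a power of $n$. We ask whether a data-driven radius can match that actual excess risk, still without a model.

The natural candidate is cross-validation. Let $K\ge2$ divide $n\ge4$, split the sample into equal folds $I_1,\dots,I_K$, and put $m=n-n/K$. Let $\hat\beta^{(k)}_m(t)$ be a solution of (1.1), with $m$ in place of $n$, computed only from the observations outside $I_k$. Given a finite deterministic grid $T$, let $\hat t=(\hat b,\hat\theta)$ minimize

$$CV(t)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\ell_{\hat\beta^{(k)}_m(t)}(X_i,Y_i)$$

over $T$. The final estimator is $\hat\beta_n(\hat t)$.

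The difficulty lies in the refitting. Cross-validation measures performance at sample size $m$, and the general oracle inequalities for it [23, 16] apply to the fits on the training sets or to their averages. The classical optimality theory [18] requires estimators that are linear in the responses.

For the refitted lasso, Homrighausen and McDonald [14] proved persistence for radii up to about $n^{1/4}$, and Chatterjee and Jafarov [8] obtained a slow rate for a related procedure. Chetverikov, Liao and Chernozhukov [10] proved nearly minimax rates in sparse linear models with well-conditioned designs. Comparisons with the best tuning parameter are known for independent Gaussian covariates with $d$ proportional to $n$ [20]. They are also known for fixed designs with Gaussian noise, with Stein's risk estimate in place of cross-validation [3].

We will use the following assumption, in which $\|\cdot\|$ is the $L_2(P)$ norm and $\|\cdot\|_{\psi_1}$ is the subexponential norm.

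**Assumption 1.1** *We have $Y=f_0(X)+\xi$, where $\mathbb E\xi X=0$ and $\mathbb E\xi f_0(X)=0$. The $\psi_1$ norms of $f_0(X)$, of $\xi$ and of each coordinate $X(j)$ are at most $1$. For some $0<\sigma\le1$,*

$$\mathbb E\,\xi^2f_\beta^2\ge\sigma^2\|f_\beta\|^2\quad\text{for all }\beta\in\mathbb R^d.\tag{1.2}$$

The bound $1$ is a normalization. The decomposition is not a modelling assumption, since one may always take $f_0=\mathbb E(Y|X)$. One may also take the best linear predictor, if it is subexponential. Condition (1.2) holds whenever $\operatorname{Var}(Y|X)\ge\sigma^2$. The noise may be discrete and heteroscedastic, and the covariates may depend on each other arbitrarily.

Set $h_\beta=f_\beta-f_0$ and define the excess risk

$$\mathcal E(\beta)=P\ell_\beta-\mathbb E\xi^2=\|h_\beta\|^2.$$

Throughout, $\varepsilon,\delta\in(0,1/2]$ and

$$\Lambda=\Big(\frac{\log(nd|T|/\delta)}{\varepsilon\sigma}\Big)^{C},$$

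where $C$ is a sufficiently large absolute constant, and $|T|=1$ if no grid is involved.

**Theorem 1.1** *Suppose that Assumption 1.1 holds and that $T\subset[0,\sqrt n]\times[0,\infty)$. With probability at least $1-\delta$, for every $t=(b,\theta)\in T$,*

$$\mathcal E(\hat\beta_n(\hat t))\le(1+\varepsilon)\frac K{K-1}\,\mathcal E(\hat\beta_n(t))+K\Lambda\frac{1+b^2+\hat b^2}{n}.$$

For fixed $K$, and up to logarithms, the remainder is the square of the one in the oracle inequality of [2]. Whenever it is negligible compared with the best excess risk, cross-validation is within a factor $K/(K-1)+o(1)$ of the oracle. It is then asymptotically optimal in the sense of [18] if $K\to\infty$.

Adding a small term to the criterion removes $\hat b$ from the bound, and a fine grid competes with every real radius up to $\sqrt n$ (Corollary 5.1). Neither the factor $K/(K-1)$ nor the order $b^2/n$ can be improved in general (Remark 5.2). That a fixed number of folds costs a constant factor was shown for histograms by Arlot [1].

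Theorem 1.1 follows from a formula for the excess risk. Let $G$ be a centered Gaussian vector with covariance $\mathbb E\xi^2XX^\top$, and define

$$R_n(t)=\mathbb E\,\mathcal E(\beta^G),\qquad \beta^G\in\operatorname*{argmin}_{\|\beta\|_1\le b}\Big(\mathcal E(\beta)-\frac2{\sqrt n}\langle G,\beta\rangle+\frac{2\theta}{\sqrt n}\|\beta\|_1\Big).$$

**Theorem 1.2** *Suppose that Assumption 1.1 holds, and fix $t=(b,\theta)$ with $b\le n$. With probability at least $1-\delta$, every solution of (1.1) satisfies*

$$|\mathcal E(\hat\beta_n(t))-R_n(t)|\le\varepsilon R_n(t)+\Lambda\frac{1+b^2}n.$$

*Moreover, for all $m\le n$,*

$$R_n(t)\le R_m(t)\le\frac nmR_n(t).\tag{1.3}$$

Precise risk formulas are known in the proportional regime, for Gaussian designs [20, 5] and for designs with independent entries [13]. Instance-dependent rates are studied in [17]. Theorem 1.2 needs tail bounds only on single coordinates, and its main error term is *relative*. The latter feature is what allows us to compare two sample sizes.

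For the isotropic log-concave designs that are a central example in [2], the radius disappears from the remainder.

**Theorem 1.3** *In addition to Assumption 1.1, suppose that $f_0$ is linear and that $\|f_v\|_{\psi_1}\le|v|$ and $\|f_v\|\ge\sigma|v|$ for all $v\in\mathbb R^d$, where $|v|$ is the Euclidean norm. Consider only parameters with $\theta=0$ and $b\le\sqrt n/\Lambda$, and let $K\le n/\Lambda$. Then Theorems 1.1 and 1.2 hold with remainders $K\Lambda/n$ and $\Lambda/n$, respectively.*

Here $f_0$ is the best linear predictor; the regression function need not be linear.

Keeping $\theta$ fixed in (1.1) means multiplying the selected penalty by $\sqrt{1-1/K}$ before refitting. The usual practice is to keep the penalty itself fixed. The resulting mismatch, and corrections for it, are studied in an asymptotic model in [26]. We determine its worst-case cost for fixed $K$. Let $\tilde\beta_n(\lambda)$ minimize $P_n\ell_\beta+\lambda\|\beta\|_1$ over $\|\beta\|_1\le b$, and let $\hat\lambda$ be chosen by $K$-fold cross-validation from a finite set $T$ of penalties.

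**Theorem 1.4**

1. *Suppose that Assumption 1.1 holds, that $\mathbb E(\xi^2|X)\le1$ and that $b\le\sqrt n$. With probability at least $1-\delta$, for every $\lambda$ with $\lambda\sqrt{n/m}\in T$,*
$$\mathcal E(\tilde\beta_n(\hat\lambda))\le C\Big(1+\frac{\log(2d)}{K\sigma^2}\Big)\mathcal E(\tilde\beta_n(\lambda))+K\Lambda\frac{1+b^2}n.$$
2. *Fix $K$, let $T=\{1/n,2/n,\dots,1\}$, and let $b=1$ or $b=\infty$. There are Gaussian linear models with $d\asymp n^{1/4}$ in which, with probability tending to one,*
$$\min_{\lambda\in T}\mathcal E(\tilde\beta_n(\lambda))\le Cn^{-7/8}\quad\text{and}\quad\mathcal E(\tilde\beta_n(\hat\lambda))\ge c\,\frac{\log d}{K^2}\,n^{-7/8}.$$

Finally, condition (1.2) cannot be dropped.

**Theorem 1.5** *Fix $K$. There are distributions with $d\le n$ and $|Y|,\|X\|_\infty\le1$, and grids consisting of two radii in $[1,2]$ with $\theta=0$, such that with probability tending to one*

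$$\min_{t\in T}\mathcal E(\hat\beta_n(t))\le C_K\,n^{-79/80}\quad\text{and}\quad\mathcal E(\hat\beta_n(\hat t))\ge c_K\,n^{-78/80}.$$

*Here $f_0=\mathbb E(Y|X)$.*

The exponent in $\Lambda$ given by our proof is large. Because of the factor $K$ in the remainder, the results say nothing useful about leave-one-out cross-validation.

The proof of Theorem 1.2 compares the optimal values of the empirical and Gaussian problems. A Lindeberg argument does this accurately on sparse vectors, but with discrete noise the empirical solution need not be sparse. The key step, Lemma 3.3, shows that a tiny Gaussian perturbation with exponentially distributed variance pays for an $\ell_0$ penalty. Condition (1.2) then makes the perturbation harmless.

## 2 Preliminaries

The letters $C,c,C_1,\dots$ denote positive absolute constants. We write $B_1^d$ for the unit $\ell_1$ ball and $\|\beta\|_0$ for the size of the support of $\beta$. Put

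$$p=p_0+\log(nd/\delta),\qquad\kappa=\frac p{\varepsilon\sigma},$$

where $p_0$ is a large absolute constant. Any fixed power of $\kappa$ is at most $\Lambda$ once the exponent in $\Lambda$ is large enough. "With high probability" means with probability at least $1-Ce^{-2p}$, which exceeds $1-\delta$.

On any probability space,

$$\|ug\|_{L_2}\le e^2\|u\|_{L_p}\big(\|g\|_{L_2}+\|g\|_{L_4}/\sqrt n\big).\tag{2.1}$$

Indeed, Hölder's inequality bounds the left side by $\|u\|_{L_p}\|g\|_{L_2}^{1-4/p}\|g\|_{L_4}^{4/p}$, and $n^{2/p}\le e^2$.

We need a version of the quadratic process bound of [12, 2], in the offset form of [19]. Let $g=(g_0,\dots,g_d)$ be a vector of functions, and let $\psi:\mathbb R\to\mathbb R$ satisfy

$$\psi(0)=0,\qquad|\psi(x)-\psi(y)|\le|x-y|(|x|+|y|).\tag{2.2}$$

**Lemma 2.1** *Let $Q$ be a probability measure with $\max_j\|g_j\|_{L_p(Q)}\le B$. Let $(Z_\alpha)_{\alpha\in B_1^{d+1}}$ be a separable process with $Z_0=0$, subgaussian for the metric $\|\psi(\langle\alpha,g\rangle)-\psi(\langle\alpha',g\rangle)\|_{L_2(Q)}$. For $0<\eta\le1$, the variable*

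$$S=\sup_\alpha\big(\sqrt n|Z_\alpha|-\eta n\|\langle\alpha,g\rangle\|_{L_2(Q)}^2\big)$$

*satisfies $\mathbb E\exp\big(c\eta S/(B^2p^4)\big)\le Cp$.*

**Proof.** Let $N(u)$ be the covering number of $\{\langle\alpha,g\rangle:\alpha\in B_1^{d+1}\}$ in $L_p(Q)$ at scale $u\le B$. The type 2 constant of $L_p$ is at most $C\sqrt p$, so Maurey's sampling argument (see [4]) gives $\log N(u)\le Cp^2B^2/u^2$. A volume comparison gives $\log N(u)\le(d+1)\log(3B/u)$. Using the second bound for $u\le B/(d+1)$ and the first otherwise, we obtain $\int_0^B\sqrt{\log N(u)}\,du\le CBp^2$.

For $0\le i\le p$, let $r_i=2^iB/\sqrt n$ and $T_i=\{\alpha:\|\langle\alpha,g\rangle\|_{L_2(Q)}\le r_i\}$. By (2.1) and (2.2), the metric on $T_i$ is at most $Cr_i\|\langle\alpha-\alpha',g\rangle\|_{L_p(Q)}$. Dudley's inequality [24, Corollary 2.2.5] shows that $M_i=r_i^{-1}\sup_{T_i}|Z_\alpha|$ has subgaussian norm at most $CBp^2$.

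Each $\alpha$ belongs to some $T_i$ with $r_i\le2\|\langle\alpha,g\rangle\|_{L_2(Q)}+B/\sqrt n$. Hence $S\le2\max_iM_i^2/\eta+B^2$, and the claim follows. ∎

Let $\mathbb G$ be the centered Gaussian process on $L_2(P)$ with $\mathbb E\,\mathbb G(f)\mathbb G(f')=\operatorname{Cov}(f,f')$.

**Lemma 2.2** *Suppose that $\|g_j\|_{L_q(P)}\le Cq^2$ for all $j$ and all $q\ge1$. For $0<\eta\le1$ put*

$$\Delta(\alpha)=\eta n\|\langle\alpha,g\rangle\|^2+C_1p^9(1+\|\alpha\|_1)^2/\eta.$$

*With high probability, $|n(P_n-P)\psi(\langle\alpha,g\rangle)|\le\Delta(\alpha)$ for all $\|\alpha\|_1\le e^{2p}$. Over the same range,*

$$\mathbb E\sup_\alpha\big(\sqrt n|\mathbb G(\psi(\langle\alpha,g\rangle))|-\Delta(\alpha)\big)_+\le1/\eta.$$

**Proof.** We work on each ball $\|\alpha\|_1\le D$, where $D\in[1,2e^{2p}]$ is a power of two, and sum over these $O(p)$ values of $D$. The second claim follows by applying Lemma 2.1 to $Dg$, with $Q=P$ and $B=CDp^2$, and integrating the tail beyond $CD^2p^9/\eta$.

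For the first claim, Markov's inequality gives $P(\max_j|g_j|>Cp^2)\le e^{-19p}$. Set $g$ to zero on this event. With probability at least $1-e^{-18p}$ the sample values are unchanged. The $L_2$ norms do not increase, and by the Cauchy–Schwarz inequality $nP\psi(\langle\alpha,g\rangle)$ changes by at most $D^2$. We may therefore assume that $|g_j|\le Cp^2$. Let

$$F=\sup_{\|\alpha\|_1\le D}\big(|n(P_n-P)\psi(\langle\alpha,g\rangle)|-\eta n(P_n+P)\langle\alpha,g\rangle^2\big).$$

Symmetrization with a second sample gives $\mathbb Ee^{\lambda F}\le\mathbb Ee^{2\lambda S}$ for $\lambda>0$. Here $S$ is the variable of Lemma 2.1 for $Dg$, $Q=P_n$ and the normalized Rademacher process. Thus $F\le CD^2p^9/\eta$ with probability at least $1-e^{-4p}$.

The case $\psi(x)=x^2$, $\eta=1/2$ gives $P_n\langle\alpha,g\rangle^2\le3P\langle\alpha,g\rangle^2+CD^2p^9/n$. Substitute this into the general case and replace $\eta$ by $\eta/4$. ∎

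## 3 Error rates in the Gaussian problem

Fix $t=(b,\theta)$, and let $H=\{f_\beta:\beta\in\mathbb R^d\}$, a finite-dimensional subspace of $L_2(P)$. We regard $G$ as an element of $H$ by setting $\langle G,f_\beta\rangle=\langle G,\beta\rangle$. Condition (1.2) says that its covariance operator $\Gamma$ satisfies $\Gamma\succeq\sigma^2\mathrm{Id}$.

For $z\in H$ and $s>0$, define

$$J(\beta;z,s)=\sqrt n\big(\langle z,f_\beta\rangle-\theta\|\beta\|_1\big)-\frac{sn}2\|h_\beta\|^2,\qquad V(z,s)=\max_{\|\beta\|_1\le b}J(\beta;z,s).$$

All maximizers give the same function $f(z,s)\in H$, and we write $h(z,s)=f(z,s)-f_0$. The function $V$ is convex and continuously differentiable, with

$$\nabla_zV=\sqrt n\,f(z,s),\qquad\partial_sV=-\frac n2\|h(z,s)\|^2.$$

The error can therefore be read from the optimal values, a point of view close to that of [7]. Set

$$v(s)=\mathbb EV(G,s),\qquad\rho(s)=\mathbb E\|h(G,s)\|^2.$$

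Then $v'=-n\rho/2$ and $R_m(t)=\rho(\sqrt{m/n})$.

Let $h=h(z,s)$ and $h'=h(z',s')$. Adding the two first-order optimality conditions gives

$$\big\langle z-z'-\sqrt n(sh-s'h'),\,h-h'\big\rangle\ge0.\tag{3.1}$$

In particular, $f(\cdot,s)$ is Lipschitz. For $z=z'$ and $s<s'$, (3.1) and the Cauchy–Schwarz inequality give $(s\|h\|-s'\|h'\|)(\|h\|-\|h'\|)\le0$. Hence

$$\rho(s')\le\rho(s)\le(s'/s)^2\rho(s'),\tag{3.2}$$

which proves (1.3).

The next lemma is a form of the known description of the degrees of freedom of the lasso [25, 22].

**Lemma 3.1** *Fix $s$. For almost every $z$, the derivative of $f(\cdot,s)$ at $z$ is $(s\sqrt n)^{-1}$ times an orthogonal projection. If $k(z,s)$ is its rank, then some maximizer of $J(\cdot;z,s)$ has at most $k(z,s)+1$ nonzero coordinates.*

**Proof.** Take a maximizer $\beta$ with smallest support $S$, and let $e$ be its sign vector. Let $E_0$ consist of the vectors supported in $S$ and orthogonal to $e$. The map $w\mapsto f_w$ is injective on $E_0$: otherwise we could move $\beta$ until a coordinate vanishes, changing neither $f_\beta$ nor $\|\beta\|_1$.

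Let $E=E_0$ if $\|\beta\|_1=b$, and $E=\mathbb R^S$ otherwise. Optimality gives $\langle z-s\sqrt n\,h_\beta,f_w\rangle=\theta\langle e,w\rangle$ for all $w\in E$. If $z'$ has such a maximizer $\beta'$ with the same $S$, $e$ and $E$, then $\beta-\beta'\in E$, and so

$$f(z,s)-f(z',s)=\Pi(z-z')/(s\sqrt n).$$

Here $\Pi$ projects onto $\{f_w:w\in E\}$, which has dimension at least $|S|-1$. Thus $H$ is covered by finitely many sets, on each of which the Lipschitz map $f(\cdot,s)$ agrees with an affine map. The two derivatives agree almost everywhere on that set. ∎

Combining degrees of freedom with a union bound over supports shows that a small error forces sparsity. This idea is used in the sparsity bound of [10].

**Lemma 3.2** *Let $r\ge1$ and $\mathcal V=\mathbb E_G\|\xi h(rG,s)\|^2$. Then $\Theta=\sqrt n\,\mathbb E\langle G,f(rG,s)\rangle$ satisfies*

$$\frac{\sigma^2}s\,\mathbb Ek(rG,s)\le\Theta\le\frac{Csn\mathcal V\log(2d)}{\sigma^2}+\frac{\sigma^2}s.$$

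**Proof.** Write $f$ and $k$ for the values at $(rG,s)$. Gaussian integration by parts gives $\Theta=(r/s)\mathbb E\operatorname{tr}(\Gamma\Pi)$, which proves the first inequality.

Let $\bar f=\mathbb E_Gf$. For $S\subset\{1,\dots,d\}$, let $\chi_S$ be the supremum of $\langle G,g\rangle$ over all $g\in\operatorname{span}(\bar f,X(j):j\in S)$ with $\|\xi g\|\le1$. Then $\chi_S^2$ is chi-squared with at most $|S|+1$ degrees of freedom, so $\mathbb Ee^{\chi_S^2/4}\le2^{(|S|+1)/2}$. Summing over $S$ and using Jensen's inequality,

$$\mathbb E\max_S\big(\chi_S^2-4|S|\log(2d)\big)\le C.$$

Also $\Theta=\sqrt n\,\mathbb E\langle G,f-\bar f\rangle$ and $\mathbb E_G\|\xi(f-\bar f)\|^2\le\mathcal V$. By Lemma 3.1 and the Cauchy–Schwarz inequality,

$$\Theta^2\le Cn\mathcal V\log(2d)(\mathbb Ek+1)\le\frac{Csn\mathcal V\log(2d)}{\sigma^2}\Big(\Theta+\frac{\sigma^2}s\Big).$$

This implies the second inequality. ∎

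The following lemma holds for *every* $z$, which will allow us to apply it to the empirical process.

**Lemma 3.3** *Let $W$ be a standard Gaussian vector in $H$, and let $u$ be an independent exponential variable with mean $a$. For every $z\in H$ and $0<s\le2$,*

$$V(z,s)\le\mathbb E\max_{\|\beta\|_1\le b}\Big(J(\beta;z+\sqrt uW,s)-\frac a4\|\beta\|_0\Big)+\frac a4.$$

**Proof.** Let $F(x)=\mathbb EV(z+\sqrt xW,s)$. Integration by parts and Lemma 3.1 give $F'(x)=\mathbb Ek(z+\sqrt xW,s)/(2s)$ for $x>0$. Since $u$ is exponential, $\mathbb EF(u)-F(0)=a\,\mathbb EF'(u)$. Therefore

$$V(z,s)=\mathbb E\Big[V(z+\sqrt uW,s)-\frac a{2s}\,k(z+\sqrt uW,s)\Big].$$

Now use $s\le2$ and the maximizer provided by Lemma 3.1. ∎

## 4 Empirical minimization has the Gaussian error

Comparing smoothed maxima by Lindeberg's method or by interpolation is standard [6, 9]. We need a version in which the error at each index is proportional to the variance at that index, and which holds with high probability.

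**Lemma 4.1** *Let $I$ be finite and $0<\tau,\eta\le1$. Let $U_1,\dots,U_n$ be independent, identically distributed, centered vectors in $\mathbb R^I$ whose coordinates are bounded by $\zeta=c_0\eta\tau^2$, where $c_0$ is a small absolute constant. Let $w$ be the vector of coordinate variances of $U_1$, and let $N$ be centered Gaussian with the covariance of $\sum_iU_i$. For an integrable random vector $A$, define the deterministic function*

$$\Psi(x)=\mathbb E_A\,\tau\log\sum_{\alpha\in I}e^{(x_\alpha+A_\alpha)/\tau}.$$

*With high probability,*

$$\Psi\Big(\sum_iU_i-\eta nw\Big)-\frac{Cp}\eta\le\mathbb E\Psi(N)\le\Psi\Big(\sum_iU_i+\eta nw\Big)+\frac{Cp}\eta.$$

**Proof.** Let $\Phi$ be any function of the same form as $\Psi$. Its gradient $\mu=\nabla\Phi(x)$ is a probability vector, and we write $\mu(y)=\sum_\alpha\mu_\alpha y_\alpha$. We claim that

$$\Phi(x+y)=\Phi(x)+\mu(y)+B(y)+O\big(\tau^{-2}\mu(|y|^3e^{2|y|/\tau})\big),\tag{4.1}$$

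where $B$ is a quadratic form with $0\le B(y)\le\mu(y^2)/(2\tau)$.

By averaging, it suffices to check this for deterministic $A$. Then $\Phi(x+\lambda y)-\Phi(x)=\tau\log\mu(e^{\lambda y/\tau})$. The third derivative in $\lambda\in[0,1]$ is $\tau^{-2}$ times a third central moment of $y$ under a tilted measure. Its absolute value is at most

$$8\tau^{-2}\mu(|y|^3e^{|y|/\tau})\,\mu(e^{|y|/\tau})\le8\tau^{-2}\mu(|y|^3e^{2|y|/\tau}),$$

by Jensen's inequality and Chebyshev's association inequality. This proves (4.1).

Write $N=\sum_iN_i$ with independent, identically distributed Gaussian summands. Fix $e\in\{-1,1\}$, and put

$$\Psi_i(x)=\mathbb E\Psi\Big(x+\sum_{j>i}N_j\Big),\qquad x_i=\sum_{j\le i}(U_j-e\eta w),\qquad M_i=\Psi_i(x_i).$$

Condition on $U_1,\dots,U_{i-1}$, and take $\Phi=\Psi_i$ and $x=x_{i-1}$. Then

$$M_i-M_{i-1}=\Phi(x+U_i-e\eta w)-\mathbb E\Phi(x+N_i).$$

Apply (4.1) to both terms, noting that $w\le\zeta^2$. The expected quadratic terms differ by $\eta^2B(w)\le\zeta^2\mu(w)/\tau$, and both expected remainders are $O(\zeta\mu(w)/\tau^2)$. If $c_0$ is small, $e(M_i-M_{i-1})$ therefore has conditional mean at most $-\eta\mu(w)/2$.

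For $y=U_i-e\eta w$, (4.1) also gives $|\Phi(x+y)-\Phi(x)|\le C\mu(|y|)$. Hence the centered increment is bounded by $C$ and has conditional variance at most $C\mu(w)$. It follows that $\exp(c\eta e(M_i-M_0))$ is a supermartingale for a small constant $c$. Markov's inequality at $i=n$ completes the proof. ∎

To prove Theorems 1.2 and 1.3 together, fix $t=(b,\theta)$ with $b\le n$. Let $g=(g_0,X(1),\dots,X(d))$, where $g_0$ is a function of $X$ with $\|g_0\|_{\psi_1}\le1$. Suppose that $1\le D\le2n$, and that for every $\beta\in bB_1^d$ there is an $\alpha(\beta)$ with

$$h_\beta=\langle\alpha(\beta),g\rangle,\qquad\|\alpha(\beta)\|_1\le D+\sqrt{n/\Lambda}\,\|h_\beta\|.\tag{4.2}$$

This always holds with $g_0=f_0$ and $D=1+b$. It implies that $\|\alpha(\beta)\|_1\le e^{2p}$. Write

$$x_\beta=\frac n2\|h_\beta\|^2,\qquad\pi_\beta=\sqrt n\,\theta\|\beta\|_1,\qquad Z_n(s)=\max_{\|\beta\|_1\le b}\Big(\sum_i\xi_ih_\beta(X_i)-\pi_\beta-sx_\beta\Big).$$

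**Theorem 4.2** *Suppose that Assumption 1.1 and (4.2) hold. Let $\varepsilon\le1/4$ and $3/4\le s\le5/4$. With high probability,*

$$v(s+\varepsilon)-\Lambda D^2\le Z_n(s)\le v(s-\varepsilon)+\Lambda D^2.$$

**Proof.** Set

$$a=\kappa^{-5},\qquad\tau=\frac a{32p},\qquad\eta=\kappa^{-3},\qquad\zeta=c_0\eta\tau^2.$$

Let $\Lambda_1$ be a sufficiently large fixed power of $\kappa$, and take $\Lambda\ge\kappa^2\Lambda_1$. In this proof, $F\lesssim F'$ means $F\le F'+C\Lambda_1D^2$.

*Step 1: slightly more noise can be traded for curvature.* By (2.1) and (4.2),

$$n\|\xi h_\beta\|^2\le Cp^2(x_\beta+D^2).\tag{4.3}$$

Let $v(r,s')=\mathbb EV(rG,s')$ and $L=Cp^3/\sigma^2$. For $r\ge1$ and $s'\in[1/2,2]$, Lemma 3.2 and (4.3) give

$$\partial_rv\le L(-\partial_{s'}v+D^2),\qquad\mathbb Ek(G,s')\le\frac{2L}{\sigma^2}\Big(\frac{n\rho(s')}2+D^2\Big).\tag{4.4}$$

Put $\gamma=\varepsilon/(2L)$. Integrating the first inequality along the segment from $(1,s-\varepsilon)$ to $(1+\gamma,s-\varepsilon/2)$ gives

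$$v(1+\gamma,s-\varepsilon/2)\le v(s-\varepsilon)+D^2.$$

Let $u$ and $W$ be as in Lemma 3.3, independent of everything else. If $u\le\gamma\sigma^2$, then $\Gamma+u\,\mathrm{Id}\preceq(1+\gamma)^2\Gamma$. By convexity, the conditional expectation of $V(G+\sqrt uW,s-\varepsilon/2)$ is then at most $v(1+\gamma,s-\varepsilon/2)$.

For larger $u$, it exceeds this bound by at most $b\sqrt{nu}\,\mathbb E|W|_\infty$, where $|z|_\infty=\max_j|\langle z,X(j)\rangle|$. Since $\gamma\sigma^2\ge10pa$, these values of $u$ contribute at most $1$. Thus

$$\mathbb EV(G+\sqrt uW,s-\varepsilon/2)\lesssim v(s-\varepsilon).\tag{4.5}$$

*Step 2: discretization.* Let $I=bB_1^d\cap e^{-6p}\mathbb Z^d$. Rounding $\beta$ towards zero gives a point of $I$ with no larger support, and lowers $J(\beta;z,s')$ by at most $1+e^{-4p}|z|_\infty$ for $s'\le2$. For the Gaussian vectors below, this loss has bounded expectation.

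Define $G_n\in H$ by $\langle G_n,f\rangle=n^{-1/2}\sum_i\xi_if(X_i)$, so that $Z_n(s)=V(G_n,s)-\sum_i\xi_if_0(X_i)$. By Chebyshev's inequality, $|G_n|_\infty\le e^{4p}$ with high probability.

For $y\in\mathbb R^I$, set

$$\operatorname{sm}(y)=\tau\log\sum_{\beta\in I}e^{y_\beta/\tau-8p\|\beta\|_0}.$$

Since $\sum_{\beta\in I}e^{-8p\|\beta\|_0}\le(1+2ne^{-2p})^d\le e$, we have

$$\max_{\beta\in I}\Big(y_\beta-\frac a4\|\beta\|_0\Big)\le\operatorname{sm}(y)\le\max_{\beta\in I}y_\beta+1.\tag{4.6}$$

*Step 3: truncation.* Let $\varphi(y)$ be the point of $[-\zeta/2,\zeta/2]$ nearest to $y$. For $\beta\in I$, put

$$U_i(\beta)=\varphi(\xi_ih_\beta(X_i))-P\varphi(\xi h_\beta),\qquad N(\beta)=\sqrt n\,\mathbb G(\varphi(\xi h_\beta)).$$

These satisfy the hypotheses of Lemma 4.1, with $w_\beta\le\|\xi h_\beta\|^2$.

The function $\psi(y)=(\zeta/2)(y-\varphi(y))$ satisfies (2.2). Apply Lemma 2.2 to it and to the vector $\xi g$, with $\eta\zeta/2$ in place of $\eta$. Write $e_\beta=(\varepsilon/6)x_\beta+\Lambda_1D^2$. Using (4.2), (4.3) and $P\xi h_\beta=0$, we find that with high probability, for all $\beta\in I$,

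$$\Big|\sum_i\xi_ih_\beta(X_i)-\sum_iU_i(\beta)\Big|\le e_\beta,\qquad\eta nw_\beta\le e_\beta.\tag{4.7}$$

In the same way,

$$\mathbb E\max_{\beta\in I}\big(|\sqrt n\,\mathbb G(\xi h_\beta)-N(\beta)|-e_\beta\big)_+\le\Lambda_1.\tag{4.8}$$

We may realize $G$ so that $\mathbb G(\xi h_\beta)=\langle G,f_\beta\rangle-\mathbb G(\xi f_0)$. The last term is centered and does not depend on $\beta$.

*Step 4: the upper bound.* Let

$$\Psi(y)=\mathbb E_{u,W}\operatorname{sm}\big(y_\beta+\sqrt{nu}\,\langle W,f_\beta\rangle-\pi_\beta-(s-\varepsilon/3)x_\beta\big).$$

With high probability,

$$Z_n(s)\lesssim\Psi\Big(\sum_iU_i-\eta nw\Big)\lesssim\mathbb E\Psi(N)\lesssim\mathbb EV(G+\sqrt uW,s-\varepsilon/2).$$

The first inequality uses Lemma 3.3 at $z=G_n$, rounding, (4.6) and (4.7). The second is Lemma 4.1, and the third uses (4.6) and (4.8). Now apply (4.5).

*Step 5: the lower bound.* Let $\Psi'(y)=\operatorname{sm}(y_\beta-\pi_\beta-(s+\varepsilon/3)x_\beta)$ and $s'=s+\varepsilon/2$. With high probability,

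$$v(s')-\frac a4\mathbb Ek(G,s')\lesssim\mathbb E\Psi'(N)\lesssim\Psi'\Big(\sum_iU_i+\eta nw\Big)\lesssim Z_n(s).$$

The first inequality uses Lemma 3.1, rounding, (4.6) and (4.8). The second is Lemma 4.1, and the third uses (4.6) and (4.7). Finally, (4.4), the choice of $a$ and (3.2) give

$$\frac a4\mathbb Ek(G,s')\le\frac\varepsilon2\cdot\frac{n\rho(s+\varepsilon)}2+D^2\le v(s')-v(s+\varepsilon)+D^2.$$

Hence $v(s+\varepsilon)\lesssim Z_n(s)$. ∎

**Corollary 4.3** *Suppose that Assumption 1.1 and (4.2) hold. With high probability, every solution of (1.1) satisfies*

$$|\mathcal E(\hat\beta_n(t))-R_n(t)|\le\varepsilon R_n(t)+\Lambda D^2/n.$$

**Proof.** We may assume that $\varepsilon\le1/10$. A solution $\hat\beta$ maximizes $\sum_i\xi_ih_\beta(X_i)-\pi_\beta-\frac n2P_nh_\beta^2$ over $bB_1^d$. By Lemma 2.2 with $\psi(y)=y^2$, with high probability

$$\Big|\frac n2P_nh_\beta^2-x_\beta\Big|\le\varepsilon^2x_\beta+\Lambda D^2\quad\text{for all }\beta\in bB_1^d.$$

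Put $x=x_{\hat\beta}$ and $y=\sum_i\xi_ih_{\hat\beta}(X_i)-\pi_{\hat\beta}$. Theorem 4.2, with $\varepsilon^2$ in place of $\varepsilon$, gives

$$y-(1-\varepsilon^2)x\ge Z_n(1+\varepsilon^2)-2\Lambda D^2\ge v(1+2\varepsilon^2)-3\Lambda D^2$$

and

$$y-(1\pm\varepsilon)x\le Z_n(1\pm\varepsilon)\le v(1\pm\varepsilon-\varepsilon^2)+\Lambda D^2.$$

By (3.2), $-v'=(1+O(\varepsilon))nR_n(t)/2$ between these arguments. Subtracting,

$$(\varepsilon^2\pm\varepsilon)x\ge(\pm\varepsilon-3\varepsilon^2)(1+O(\varepsilon))\frac{nR_n(t)}2-4\Lambda D^2.$$

The two signs together give $|2x-nR_n(t)|\le C\varepsilon nR_n(t)+C\Lambda D^2/\varepsilon$. It remains to rescale $\varepsilon$ and increase the exponent in $\Lambda$, which only strengthens the hypothesis (4.2). ∎

Taking $g_0=f_0$ and $D=1+b$ proves Theorem 1.2.

### 4.1 Well-conditioned designs

We now prove the part of Theorem 1.3 that improves Theorem 1.2. Let $\Lambda$ be as in Corollary 4.3, and put $\Lambda'=\kappa^9\Lambda$ and $R=R_n(t)$. Suppose that $\theta=0$ and $b\le\sqrt n/\Lambda'$. It suffices to verify (4.2) with a value of $D$ satisfying

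$$\Lambda D^2/n\le\varepsilon R+4\Lambda/n.\tag{4.9}$$

If $R\ge1/\Lambda'$ or $n\le\Lambda'$, then $D=1+b$ will do. Assume that neither holds.

Since $h_\beta$ is linear, $\|\xi h_\beta\|\le C\|h_\beta\|_{\psi_1}\le C\|h_\beta\|/\sigma$. By Lemmas 3.1 and 3.2 and Markov's inequality, with positive probability the Gaussian solution $\beta^\circ$ satisfies

$$\|h_{\beta^\circ}\|^2\le3R,\qquad\|\beta^\circ\|_0\le k:=C(pnR/\sigma^6+1).$$

Almost surely, either $\|\beta^\circ\|_1=b$, or $\beta^\circ$ is the unconstrained solution and has full support. Fix a realization with all these properties.

In the first case, every $\beta\in bB_1^d$ has $\|\beta\|_1\le\|\beta^\circ\|_1$, so at least half of the $\ell_1$ mass of $\beta-\beta^\circ$ lies on the support of $\beta^\circ$. In the second case, all of it does. Thus

$$\|\beta-\beta^\circ\|_1\le2\sqrt k\,|\beta-\beta^\circ|\le\frac{2\sqrt k}\sigma\big(\|h_\beta\|+\sqrt{3R}\big).$$

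Write $h_\beta=h_{\beta^\circ}+f_{\beta-\beta^\circ}$, and let $g_0$ be $h_{\beta^\circ}$ normalized in $\psi_1$ (or zero, if $h_{\beta^\circ}=0$). We have $\|h_{\beta^\circ}\|_{\psi_1}\le\sqrt{3R}/\sigma$, and the choice of $\Lambda'$ ensures that $k/\sigma^2\le\varepsilon n/(54\Lambda)$. Hence (4.2) and (4.9) hold with $D=1+3\sqrt{3kR}/\sigma$. ∎

**Remark 4.4** Let $X$ be centered, isotropic and log-concave, let $Y$ be subexponential, and let $f_0$ be the best linear predictor. After rescaling, the design and tail hypotheses of Theorem 1.3 follow from Borell's inequality. Condition (1.2) holds as soon as $\mathbb E\xi^2$ is bounded below, even if $Y$ is a function of $X$. Indeed, $|\xi|$ is then bounded below on an event of constant probability, by the Paley–Zygmund inequality, while $f_v/\|f_v\|$ has a uniformly bounded density.

## 5 An oracle inequality for cross-validation

In this section we replace $\delta$ by $\delta/(CK|T|)$ in the definition of $p$. All estimates then hold simultaneously over the folds and the grid.

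For $N$ independent copies $Z_i$ of a centered variable $Z$, Rosenthal's inequality [15] gives

$$\Big\|\sum_iZ_i\Big\|_{L_p}\le Cp\big(\sqrt N\|Z\|_{L_2}+N^{1/p}\|Z\|_{L_p}\big).$$

Apply it to the centered version of $\ell_\beta-\xi^2=h_\beta(h_\beta-2\xi)$, bounding the $L_2$ norm by (2.1). If $\beta$ is independent of the fold $I_k$, then with high probability

$$\Big|\frac Kn\sum_{i\in I_k}\big(\ell_\beta(X_i,Y_i)-\xi_i^2\big)-\mathcal E(\beta)\Big|\le\varepsilon\mathcal E(\beta)+\frac{CKp^4(1+\|h_\beta\|_{\psi_1})^2}{\varepsilon n}.\tag{5.1}$$

This estimate does not use (1.2).

**Proof of Theorems 1.1 and 1.3.** Put $r(t)=K\Lambda(1+b^2)/n$. Apply (5.1) to the training fits, and Theorem 1.2 at sample sizes $m$ and $n$. After rescaling $\varepsilon$, with probability at least $1-\delta$, for all $t\in T$,

$$|CV(t)-P_n\xi^2-R_m(t)|\le\varepsilon R_m(t)+r(t),\qquad|\mathcal E(\hat\beta_n(t))-R_n(t)|\le\varepsilon R_n(t)+r(t).\tag{5.2}$$

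Let $q=(1+\varepsilon)/(1-\varepsilon)$. By (1.3), $R_n(t')\le R_m(t')$ and $R_m(t)\le(n/m)R_n(t)$. Hence, for all $t,t'\in T$,

$$\mathcal E(\hat\beta_n(t'))\le q^2\frac nm\,\mathcal E(\hat\beta_n(t))+q\big(CV(t')-CV(t)\big)+C\big(r(t)+r(t')\big).\tag{5.3}$$

Since $n/m=K/(K-1)$, taking $t'=\hat t$ and adjusting $\varepsilon$ and $\Lambda$ proves Theorem 1.1.

Under the hypotheses of Theorem 1.3, we have $\|h_\beta\|_{\psi_1}\le\|h_\beta\|/\sigma$ and $K\le n/\Lambda$. The right side of (5.1) is then at most $2\varepsilon\mathcal E(\beta)+K\Lambda/n$. Together with Section 4.1, this gives (5.2) with $r(t)=K\Lambda/n$, and the same argument applies. ∎

**Corollary 5.1** *Suppose that Assumption 1.1 holds. Let $\tilde b$ minimize $CV(b,0)+K\Lambda b^2/n$ over the multiples of $1/n$ in $[0,\sqrt n]$. With probability at least $1-\delta$,*

$$\mathcal E(\hat\beta_n(\tilde b,0))\le\inf_{0\le b\le\sqrt n}\Big((1+\varepsilon)\frac K{K-1}\,\mathcal E(\hat\beta_n(b,0))+CK\Lambda\frac{1+b^2}n\Big).$$

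**Proof.** Take the exponent in $\Lambda$ larger than the one used in (5.3). The added term then absorbs the contribution of $\tilde b^2$ to $r(t')$, which proves the bound for radii in the grid.

For a general $b$, let $b'$ be the largest grid point not exceeding $b$, and let $\hat\beta$ and $\hat\beta'$ be the corresponding solutions. With high probability, all entries of the sample are at most $Cp$ in absolute value. Comparing $\hat\beta'$ with $(b'/b)\hat\beta$ and using the projection inequality,

$$P_n(f_{\hat\beta'}-f_{\hat\beta})^2\le P_n\ell_{\hat\beta'}-P_n\ell_{\hat\beta}\le Cp^2/n.$$

Lemma 2.2 now gives $\|f_{\hat\beta'}-f_{\hat\beta}\|^2\le Cp^9(1+b^2)/n$, uniformly in $b$. Thus $\mathcal E(\hat\beta')\le(1+\varepsilon)\mathcal E(\hat\beta)+\Lambda(1+b^2)/n$, and we rescale $\varepsilon$. ∎

In the examples that follow, the tail bounds of Assumption 1.1 hold after multiplying $(X,Y)$ by an absolute constant. This only rescales penalties and risks.

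**Remark 5.2** The factor $K/(K-1)$ is attained. Fix $K$ and a small $\eta>0$. Let $X$ and $\xi$ be independent and standard Gaussian, with $d=\lfloor n^{1/4}\rfloor$, and let $f_0$ be linear with $\|f_0\|^2=(1-\eta)d/m$. Use the radii $0$ and $1$. Since $R_j(1,0)=(1+o(1))d/j$ for $j\in\{m,n\}$, (5.2) shows that cross-validation selects $0$ and loses a factor tending to $(1-\eta)K/(K-1)$.

No estimator can avoid a remainder of order $b^2/n$, whatever leading constant $A\ge1$ is allowed. Take $d=1$, $1\ll b\le\sqrt n$ and $\eta^2=1/(8A)$, and let $\xi$ be an independent random sign. Under $P_0$, let $(X,f_0)=(\eta,\eta b)/\sqrt n$. Under $P_1$, replace this pair by $(1,0)$ with probability $1/n$.

Under $P_0$, radius $b$ has excess risk $O_P(1/n)$, while every $\beta\le b/2$ has excess risk at least $\eta^2b^2/(4n)$. Under $P_1$, radius $0$ has excess risk at most $b^2/(8An)$, while every $\beta>b/2$ has excess risk at least $b^2/(4n)$. Since $P_1^{\otimes n}\ge P_0^{\otimes n}/4$, any estimator makes one of these two errors with probability at least $1/8$.

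### 5.1 Refitting with an unchanged penalty

Write $\tilde R_j(\lambda)=R_j(b,\lambda\sqrt j/2)$. The estimates (5.2) give

$$\tilde R_m(\hat\lambda)\le C\min_{\lambda\in T}\tilde R_m(\lambda)+CK\Lambda(1+b^2)/n.\tag{5.4}$$

**Proof of Theorem 1.4, part 1.** Use the notation of Section 3 at sample size $m$, with $\theta=\lambda\sqrt m/2$, and put $r=\sqrt{m/n}$. The Gaussian solutions with penalty $\lambda$ at sizes $m$ and $n$ are $f(G,1)$ and $f(rG,1)$.

Integration by parts shows that $\mathbb E\langle G,f(rG,1)\rangle\ge0$. Therefore (3.1) and Lemma 3.2 give

$$m\,\mathbb E\|f(G,1)-f(rG,1)\|^2\le(1-r)\sqrt m\,\mathbb E\langle G,f(G,1)\rangle\le\frac{Cm\tilde R_m(\lambda)\log(2d)}{K\sigma^2}+1.$$

Thus, for every $\lambda$,

$$\tilde R_n(\lambda)\le C\Big(1+\frac{\log(2d)}{K\sigma^2}\Big)\tilde R_m(\lambda)+\frac Cn.$$

Also $\tilde R_m(\lambda\sqrt{n/m})\le2\tilde R_n(\lambda)$, by (1.3). Combine these bounds with (5.4) and Theorem 1.2. ∎

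**Proof of Theorem 1.4, part 2.** Let $N=\lfloor n^{1/8}\rfloor$, $d=N^2$ and $\nu=\sqrt{2\log N}$. Let $X$ consist of $N$ independent centered Gaussian blocks of size $N$, each with covariance $\mathrm{Id}+\mathbf 1\mathbf 1^\top$. Let the noise be independent and standard Gaussian, and let every true coefficient equal $\nu/(N\sqrt n)$.

A penalized solution has no larger $\ell_1$ norm than the unpenalized one, whose norm is $O_P(d/\sqrt n)$. So with probability tending to one, the constraint $b=1$ is inactive for all $\lambda$ and all folds. In the Gaussian problem, the exceptional probability is exponentially small in a power of $n$, so removing the constraint changes $\tilde R_j$ by $o(1/n)$.

Fix $j\in\{m,n\}$, and put $\mu=\nu\sqrt{j/n}$ and $\theta=\lambda\sqrt j/2$. Multiply the coefficients by $\sqrt j$. The Gaussian problem splits into $N$ copies of the problem of minimizing

$$\tfrac12Q(\beta)-\langle g+g_0\mathbf 1,\beta\rangle+\theta\|\beta\|_1,\qquad Q(\beta)=|\beta-\mu\mathbf 1/N|^2+(S-\mu)^2,$$

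where $S=\sum_i\beta_i$ and $g_0,\dots,g_N$ are independent standard Gaussian variables. Thus $\tilde R_j(\lambda)=N\,\mathbb EQ/j+o(1/n)$, with $Q$ evaluated at the solution. If $s_\theta$ denotes soft thresholding at level $\theta$, the optimality conditions are

$$\beta_i=s_\theta(g_i+\omega),\qquad\omega=g_0+\mu/N+\mu-S.$$

*The error is large unless $\theta$ is close to $\nu$.* Let $\gamma=(m/n)^{1/4}$, so that $1-\gamma\ge1/(4K)$. With probability tending to one, $|g_0|\le\sqrt\nu$, and both $\max_{i\ge1}g_i$ and $\max_{i\ge1}(-g_i)$ lie in $[(1+\gamma)\nu/2,\nu]$.

On this event, if $\theta\le\gamma\nu$, then some $|\beta_i|\ge(1-\gamma)\nu/2$, whatever the sign of $\omega$. If $\theta\ge\nu/\gamma$, then either $S\le0$, or some $\beta_i>0$ and hence $\omega\ge(1-\gamma)\nu$. Both alternatives give $\mu-S\ge c\nu/K$ for large $n$. Therefore

$$\mathbb EQ\ge c\nu^2/K^2\quad\text{whenever }\theta\notin(\gamma\nu,\nu/\gamma).\tag{5.5}$$

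*The error is bounded for $\theta\in[\nu,\nu+1]$.* Define $y$ by $N\,\mathbb E(g_1-y)_+=4\nu$. For large $N$, Gaussian tail estimates give $\nu-1\le y\le\nu$ and

$$N\,\mathbb E(g_1-y)_+^2\le\frac2y\,N\,\mathbb E(g_1-y)_+\le C.$$

Put $\omega_0=\theta-y\in[0,2]$, and consider the nondecreasing function $S(x)=\sum_is_\theta(g_i+x)$. For $0\le x\le\omega_0$ we have $|s_\theta(g_i+x)|\le(|g_i|-y)_+$. Thus $S(0)$ and $S(\omega_0)$ have bounded variances. Their means are $0$ and at least $4\nu-1$, respectively.

Outside an event of probability $C/\nu^2$, therefore, $S(0)\le\nu/4$, $S(\omega_0)\ge3\nu$ and $|g_0|\le\nu/4$. The equation $\omega+S(\omega)=g_0+\mu+\mu/N$ then forces $0\le\omega\le\omega_0$, so

$$Q\le2\sum_{i\ge1}(|g_i|-y)_+^2+2+(|g_0|+3)^2.$$

For the exceptional event, use the basic inequality $Q\le\langle g+g_0\mathbf 1,\beta-\mu\mathbf 1/N\rangle+\theta(\mu-\|\beta\|_1)$. Splitting $g$ into $s_\theta(g)$ and a vector with entries bounded by $\theta$ gives

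$$Q\le g_0^2+|s_\theta(g)|^2+4\theta\mu.$$

Since $\theta\mu\le C\nu^2$, the two bounds together give $\mathbb EQ\le C$.

It follows that $\min_T\tilde R_j\le CN/n$ for both values of $j$. By (5.4) and (5.5), $\hat\lambda\sqrt m/2>\gamma\nu$ with probability tending to one. But then $\hat\lambda\sqrt n/2>\nu/\gamma$, and (5.5) gives $\tilde R_n(\hat\lambda)\ge cN\nu^2/(K^2n)$. Since $\nu^2=\log d$, Theorem 1.2 completes the proof. ∎

### 5.2 Degenerate noise

Observations without noise act as linear constraints on $\beta$. They can cut the $\ell_1$ ball down to a set on which empirical minimization is far from Gaussian.

**Proof of Theorem 1.5.** In this proof constants may depend on $K$, and statements about the sample hold with probability tending to one. Let $M\asymp n^{1/10}$ be a power of two, and let $\mathsf H$ be an $M\times M$ Hadamard matrix with entries $\pm1$. Put $L=\lfloor M^{1/8}\rfloor$ and $\gamma^2=M^{1/4}/n$.

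*The construction.* The *main* coordinates of $\beta$ are scalars $a_1,a_2$, vectors $u_k^\pm,s_k^\pm\in\mathbb R^M$ for $k=1,2$, and one spare scalar. There are also *extra* coordinates $w_0,\dots,w_L$. Put $v_k=\mathsf H(u_k^+-u_k^-)$, and consider the $4M+2$ equations

$$s_{k,i}^\pm=\frac{a_k/\sqrt M\pm v_{k,i}}M,\qquad a_1+a_2=\frac14,\qquad\sum_{j\text{ main}}\beta_j=1.\tag{5.6}$$

Every $(a,v)$ with $a_k\ge0$, $a_1+a_2=1/4$ and $\|v_k\|_\infty\le a_k/\sqrt M$ arises from a nonnegative solution. Indeed, $\|\mathsf H^{-1}v_k\|_1\le|v_k|\le a_k$, the entries of $s_k^\pm$ sum to $2a_k/\sqrt M$, and the spare coordinate brings the total to $1$.

The distribution of $(X,Y)$ has the following atoms, each described by its prediction $\langle X,\beta\rangle$.

1. Each equation in (5.6), written as $\langle x,\beta\rangle=y$, gives an atom $(x,y)$ of mass $1/(16M)$.
2. An atom of mass $1/4$ has prediction $4\gamma a_2+M^{-2}w_0$ and response $0$.
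3. For $1\le l\le L$, a point of mass $1/(8L)$ has prediction $M^{-2}w_l$ and a random sign as response.
4. For each $k$ and $i$, a point of mass $q_k/n$ has prediction $v_{k,i}$ and response $y_k$ times a random sign.

The remaining mass is at $(0,0)$. The two radii are $b_1=1$ and $b_2=1+M^{-5/2}$.

Let $S_{k,i}$ be the sum of the responses observed at the point $(k,i)$, and put $W_k=M^{-1/2}\sum_i|S_{k,i}|$. At sample size $j\in\{m,n\}$, Poisson approximation and the Efron–Stein inequality give $W_k/\sqrt M\to y_k\phi(q_kj/n)$ in probability. Here $\phi(q)$ is the mean absolute value of a sum of $\mathrm{Poisson}(q)$ random signs.

The ratio $\phi(q)/\phi(qm/n)$ tends to $n/m$ as $q\to0$ and to $\sqrt{n/m}$ as $q\to\infty$. We can therefore fix $q_1$ large, $q_2$ small and $y_1,y_2\in(0,1]$ so that

$$W_1-W_2\ge c\sqrt M\ \text{ at size }m,\qquad W_2-W_1\ge c\sqrt M\ \text{ at size }n.$$

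At either size, let $k^*$ index the larger of the two, and $k'$ the smaller.

*The minimizers.* Up to an additive constant, the sum of the squared losses is

$$F_1+F_2+F_3+\sum_{k,i}(N_{k,i}v_{k,i}^2-2S_{k,i}v_{k,i}),\qquad F_3=\sum_lN_l(M^{-2}w_l-\bar Y_l)^2.$$

Here $F_1$ and $F_2$ are the losses at atoms of the first two kinds, the $N$'s are counts, and $\bar Y_l$ is the mean response at point $l$. The counts at atoms of the first three kinds are within a factor two of their means. Also $\sum_{k,i}N_{k,i}\le CM$ and $\sum_lN_l\bar Y_l^2=(1+o(1))L$.

Let $\beta^*$ have nonnegative main coordinates solving (5.6), with $a_{k^*}=1/4$ and $v_{k^*,i}=\operatorname{sign}(S_{k^*,i})/(4\sqrt M)$. Comparison with $\beta^*$, with its extra coordinates set to zero, shows that a minimizer $\hat\beta$ at either radius $b$ has $F_1\le CM$. Each equation in (5.6) therefore holds up to $CM/\sqrt n\le CM^{-4}$.

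By the last equation, the negative parts of the main coordinates and the absolute values of the extra coordinates sum to at most $b-1+CM^{-4}$. In particular, $|v_{k,i}|\le a_k/\sqrt M+CM^{-3/2}$. The points of the fourth kind thus contribute at most $C/n$ to $\mathcal E(\hat\beta)$.

The last sum in the loss is at least $-2(W_1a_1+W_2a_2)-1$ at $\hat\beta$, and at most $-W_{k^*}/2+C$ at $\beta^*$. Consequently, for any feasible choice of the extra coordinates of $\beta^*$,

$$(F_1+F_2+F_3)(\hat\beta)+c\sqrt M\,|a_{k'}|\le(F_2+F_3)(\beta^*)+C.\tag{5.7}$$

At radius $b_2$ we can make $F_2(\beta^*)=F_3(\beta^*)=0$, since this requires only

$$\|w\|_1\le CM^2(\gamma+L^{3/2}/\sqrt n)\le M^{-5/2}.$$

Then (5.7) gives $\mathcal E(\hat\beta)\asymp L/n$ at both sample sizes.

At radius $b_1$, set the extra coordinates of $\beta^*$ to zero. Those of $\hat\beta$ satisfy $\|w\|_1\le CM^{-4}$, so $F_3(\hat\beta)\ge F_3(\beta^*)-1$. At size $m$ we have $k^*=1$ and $F_2(\beta^*)=0$, and (5.7) gives $\mathcal E(\hat\beta)\le C/n$.

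At size $n$ we have $k^*=2$ and $F_2(\beta^*)\le M^{1/4}$, so (5.7) gives $|a_1|\le CM^{-1/4}$. The prediction at the atom of the second kind is then $(1+o(1))\gamma$, and $\mathcal E(\hat\beta)\ge cM^{1/4}/n$.

By (5.1), cross-validation selects $b_1$. The refitted estimator has excess risk at least $cM^{1/4}/n\asymp n^{-78/80}$, whereas radius $b_2$ gives excess risk of order $L/n\asymp n^{-79/80}$. ∎
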